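# Log-Sobolev Inequalities at All Temperatures from a Single One

Claude

*Autonomous unpublished manuscript*

## Abstract

Sampling-based methods for global optimization assume that the Gibbs measures $\mu^a\propto e^{-aU}$ on $\mathbb R^d$ satisfy a logarithmic Sobolev inequality for every large $a$. We ask whether one value of $a$ is enough. It is, as soon as $\Delta U$ is bounded above, and the same holds for the Poincaré inequality. Dividing the temperature by $\theta\ge1$ raises the condition number at most to the power $\theta+(\theta-1)d/2$, up to a constant and, for the log-Sobolev inequality, a logarithm. This exponent is optimal for every $\theta\ge 1$ and $d\ge2$, even among potentials with bounded Hessian. Without the bound on $\Delta U$, the temperatures at which either inequality holds can form any $F_\sigma$ set, for instance the positive rationals.

## 1 Introduction

The global minimization of a nonconvex potential $U\colon\mathbb R^d\to\mathbb R$ can be reduced to sampling, since the Gibbs measure
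$$\mu^a\propto \exp(-aU)$$
concentrates near the global minimizers as $a\to\infty$. Cortild et al. (2025) draw several approximate samples with a high-resolution Langevin algorithm and keep the best one. The inverse temperature $a$ has to grow with the desired accuracy, so they assume a logarithmic Sobolev inequality, with some coefficient $\rho_a>0$, for every $a\ge a_0$. They note that this family of hypotheses can be hard to verify.

In this paper, we ask how its members are related. Does the inequality at one temperature imply it at the others, and how small can $\rho_a$ be, given $\rho_{a_0}$? The bounded perturbation principle of Holley and Stroock (1987) does not apply, because $\log(\mu^a/\mu^{a_0})$ is unbounded.

The available estimates of $\rho_a$ start from information on the shape of $U$. They cover bounded perturbations of strongly convex functions, and smooth dissipative potentials (Raginsky et al., 2017; Naldi et al., 2026). For a fixed potential with several wells, the decay as $a\to\infty$ is governed by the energy barriers (Holley et al., 1989; Menz and Schlichting, 2014). Better low-temperature bounds hold under conditions of Polyak–Łojasiewicz type (Chewi and Stromme, 2024; Chen and Sridharan, 2024; Gong et al., 2025).

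Closer to our question, Sieber (2019) gives formulae for the derivative of the Poincaré constant of a Gibbs measure, and Chehab et al. (2025) show that functional inequalities can deteriorate exponentially along the geometric interpolation of two measures. When the Hessian is bounded, the qualitative log-Sobolev question can be settled with known arguments. Testing the inequality on a bump, as Chewi and Stromme (2024) do, gives $U\lesssim 1+|\nabla U|^2$, which is a sufficient condition of classical type (see Cattiaux, 2005). This argument does not compare the constants, and it does not apply to the Poincaré inequality. We know of no earlier bound on the constant at an arbitrary temperature in terms only of the constant at one temperature, the smoothness and the dimension.

### 1.1 Contribution

1. Assuming only an upper bound on $\Delta U$, we show that the Poincaré and log-Sobolev inequalities each hold at all temperatures or at none, with an explicit polynomial comparison of the constants (Theorem 3.1). The hypothesis of Cortild et al. (2025) thus reduces to one inequality, which also bounds every energy barrier of $U$ (Corollaries 3.6 and 3.7).
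2. We show that our exponent for cooling, the direction needed in optimization, is optimal in every dimension $d\ge2$ (Theorem 4.1).
3. For smooth potentials with no bound on $\Delta U$ and $d\ge2$, we determine which sets of temperatures can occur (Theorem 4.3).

### 1.2 Structure

Section 2 fixes notation and recalls some tools. Section 3 proves the comparison theorem and applies it to optimization. Section 4 presents the two optimality results, and Section 5 concludes. The constructions behind Section 4 are verified in the appendix.

## 2 Notation and Assumptions

Potentials are continuous, and $|\cdot|$ is the Euclidean norm. The letters $C$ and $c$ denote positive universal constants, which may change from line to line. For $\theta>0$ we write $\theta_-=\min(\theta,1)$ and $\theta_+=\max(\theta,1)$.

When $e^{-aU}$ is integrable, the **spectral gap** $\lambda_a$ and the **log-Sobolev coefficient** $\rho_a$ are the largest nonnegative numbers such that
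$$\lambda_a\operatorname{Var}_{\mu^a}(f)\le\int|\nabla f|^2d\mu^a\qquad\text{and}\qquad \rho_a\operatorname{Ent}_{\mu^a}(f^2)\le2\int|\nabla f|^2d\mu^a$$
for all bounded Lipschitz $f$. The second inequality is equivalent to $\mathrm{KL}(\cdot\|\mu^a)\le \mathrm{Fi}(\cdot\|\mu^a)/(2\rho_a)$, and one always has $\rho_a\le\lambda_a$.

The **Dirichlet eigenvalue** of an open set $\Omega$ is
$$\lambda_a(\Omega)=\inf_f\frac{\int|\nabla f|^2e^{-aU}}{\int f^2e^{-aU}},$$
where $f\neq0$ is Lipschitz with compact support in $\Omega$, and $\lambda_a(\emptyset)=\infty$. If $e^{-aU}$ is integrable, truncation allows all bounded Lipschitz $f$ vanishing outside $\Omega$.

**Assumption 2.1.** The potential $U$ is of class $C^2$, and $\Delta U\le\Lambda$ for some $\Lambda>0$.

Under this assumption we define the **condition numbers**
$$\kappa_a=\max\Big(1,\frac{a\Lambda}{\lambda_a}\Big)\qquad\text{and}\qquad\chi_a=\max\Big(1,\frac{a\Lambda}{\rho_a}\Big)\ge\kappa_a .$$

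**Remark 2.2.** An $L$-smooth potential of class $C^2$ satisfies Assumption 2.1 with $\Lambda=dL$. We require neither a lower bound on the Hessian nor dissipativity.

Both inequalities can be expressed through Dirichlet eigenvalues. The following lemma is a variant of standard criteria (Bakry et al., 1995; Barthe and Roberto, 2003), and is proved in Appendix A.1.

**Lemma 2.3.** *Let $e^{-aU}$ be integrable and let $\sigma>0$.*

1. *One has $\lambda_a\ge\sigma$ if and only if, of any two disjoint open sets, at least one satisfies $\lambda_a(\Omega)\ge\sigma$.*
2. *For every nonempty open $\Omega$, one has $\lambda_a(\Omega)\ge\lambda_a(1-\mu^a(\Omega))$ and $\lambda_a(\Omega)\ge\frac{\rho_a}2\log\frac1{\mu^a(\Omega)}$.*
3. *If $\lambda_a(\Omega)\ge\sigma\log\frac1{\mu^a(\Omega)}$ whenever $\mu^a(\Omega)\le\frac12$, then $\rho_a\ge c\sigma$.*

We also recall a concentration bound.

**Lemma 2.4** (Bobkov and Ledoux, 1997). *If $\lambda_a\ge1/k$ and $F$ is $1$-Lipschitz, then $\int\exp\big((F-\int F\,d\mu^a)/\sqrt k\big)\,d\mu^a\le3$.*

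Finally, let $P_t=e^{t\Delta}$ be the heat semigroup. If $\psi\ge0$ is continuous and integrable, and $\Delta\psi\ge-m\psi$ in the sense of distributions, then $e^{mt}P_t\psi$ is nondecreasing in $t$. Hence
$$\psi\le e^{mt}P_t\psi. \tag{1}$$
We use $P_t$ mostly at time $t=d$. For $r>0$, its kernel satisfies the first of the two elementary bounds
$$\frac{e^{-|z|^2/(4d)}}{(4\pi d)^{d/2}}\le\frac{e^{d/r^2}}{(4\pi d)^{d/2}}\,e^{-|z|/r},\qquad \int e^{-|z|/r}dz=r^d\,d!\,\mathrm{vol}(B(0,1))\le(2\pi e\,d\,r^2)^{d/2}. \tag{2}$$

## 3 Change of Temperature

Define the exponent
$$p(\theta)=\begin{cases}\theta+(\theta-1)\,d/2,&\theta\ge1,\\ 1+(1-\theta)\,d/2,&0<\theta<1.\end{cases}$$

**Theorem 3.1.** *Let $U$ satisfy Assumption 2.1. Suppose that $e^{-aU}$ is integrable and $\lambda_a>0$ for one value $a>0$. Then, for every $\theta>0$, the function $e^{-\theta aU}$ is integrable and*
$$\kappa_{\theta a}\le\theta_-^{-d-1}\,(C\kappa_a)^{p(\theta)}. \tag{3}$$
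*If moreover $\rho_a>0$, then*
$$\chi_{\theta a}\le\theta_-^{-d-2}\,d\log(2\chi_a)\,(C\chi_a)^{p(\theta)}. \tag{4}$$

**Remark 3.2.** The constant $C$ does not depend on $d$ or $\theta$. In particular, $\kappa_{\theta a}\le C\kappa_a$ whenever $|\theta-1|\le1/(4d\log(2\kappa_a))$.

### 3.1 Dirichlet Eigenvalues

The main step is a comparison on each open set separately.

**Proposition 3.3.** *Let $U$ satisfy Assumption 2.1, let $\Omega$ be open, and let $a,\theta>0$ and $k\ge1$. Then*
$$\lambda_a(\Omega)\ge\frac{a\Lambda}{k}\quad\Longrightarrow\quad\lambda_{\theta a}(\Omega)\ge\theta_-^{d+1}\frac{\theta a\Lambda}{(Ck)^{p(\theta)}}.$$

We first set up the proof. Replacing $U$ by $aU(\cdot/\sqrt{a\Lambda})$, we may take $a=\Lambda=1$. By exhaustion and passage to connected components, we may take $\Omega$ bounded, smooth and connected. We may also suppose that $\lambda:=\lambda_\theta(\Omega)\le\theta$, as the claim is otherwise clear. Writing test functions as $ge^{U/2}$, the hypothesis becomes
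$$\frac1k\int g^2\le\int\Big|\nabla g+\frac g2\nabla U\Big|^2\qquad\text{for all }g\in H^1_0(\Omega). \tag{5}$$

Let $f\in C^2(\overline\Omega)$ be the principal eigenfunction at inverse temperature $\theta$. It is positive in $\Omega$, vanishes on $\partial\Omega$, and solves $\Delta f-\theta\nabla U\cdot\nabla f=-\lambda f$. The idea is to raise the density $f^2e^{-\theta U}$ to the power $1/\theta$ and to use the result in (5). On $\Omega$, set
$$u=f^{2/\theta}e^{-U},\qquad w=\frac2\theta\frac{\nabla f}f,\qquad I=|w|^2u^\theta,$$
and extend all three by zero. Then $\nabla u=u(w-\nabla U)$ in $\Omega$, and
$$\int I=\frac{4\lambda}{\theta^2}\int u^\theta. \tag{6}$$

Let $R=50k$, and let $\varphi$ be the probability density proportional to $e^{-|z|/\sqrt R}$. The logarithm of $\varphi$ is $R^{-1/2}$-Lipschitz, and hence so are those of $\varphi*u$ and $\varphi*I$. By (2),
$$P_du\le(2R)^{d/2}\,\varphi*u. \tag{7}$$

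We prove two pointwise estimates. They use two classical devices: localization of the quadratic form (see Simon, 1983) and logarithmic test functions (Moser, 1961).

**Lemma 3.4.** *If $\theta\ge1$, then $\varphi*u\le R\,(\varphi*I)^{1/\theta}$ on $\mathbb R^d$.*

*Proof.* By translation it suffices to consider the origin. Both sides scale in the same way when $f$ is multiplied by a constant, so we may assume $\int u\varphi=R$. Suppose for a contradiction that $\int I\varphi<1$. Since $\theta\ge1$,
$$\int_{\{u>1\}}|w|^2u\,\varphi\le1. \tag{8}$$

We first control $\nabla U$ on $\{1<u<4\}$. On $\{u>1\}$ define
$$F=\log\min(u,4)+\frac{u-1}R,\qquad H=\mathbf 1_{\{u<4\}}+\frac uR,$$
and set $F=H=0$ elsewhere. Then $F\ge0$ is Lipschitz with compact support, and $\nabla F=H(w-\nabla U)$ almost everywhere. Let $J=\int H|\nabla U|^2\varphi$. Integrating by parts in $\int F\varphi\,\Delta U\le\int F\varphi$ and applying Cauchy–Schwarz gives
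$$J\le\int F\varphi+\sqrt J\,\Big(\int H|w|^2\varphi\Big)^{1/2}+\sqrt J\,\Big(\frac1R\int_{\{u>1\}}\frac{F^2}H\varphi\Big)^{1/2}.$$
The first term is at most $\log4+1\le3$. On $\{u>1\}$ we have $u/R\le H\le2u$, so $F^2/H\le4R+2u/R$. With (8), this yields $J\le3+(\sqrt2+\sqrt5)\sqrt J$, and therefore $\sqrt J\le5$.

Now apply (5) to $g=G\sqrt\varphi$, where $G=\min\{\sqrt u,\,2(\sqrt u-1)_+\}$. Almost everywhere,
$$\nabla G+\frac G2\nabla U=\begin{cases}\frac12\sqrt u\,w,&u\ge4,\\ \sqrt u\,w-\nabla U,&1<u<4,\\0,&u\le1.\end{cases}$$
Also $\int G^2|\nabla\sqrt\varphi|^2\le\frac1{4R}\int u\varphi=\frac14$. By (8) and the triangle inequality in $L^2$, the right side of (5) is at most $(1+\sqrt J+\frac12)^2<43$. Since $G^2\ge u-4$, the left side is at least $(R-4)/k\ge46$, a contradiction. ∎

The second estimate is a mean value inequality. Its constant does not depend on $\theta$, and this keeps $\log\kappa_{\theta a}$ linear in $\theta$ in (3). Let
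$$\bar I=\int_0^dP_sI\,\frac{ds}{2\sqrt{sd}},\qquad\text{so that}\qquad\int\bar I=\int I.$$

**Lemma 3.5.** *If $\theta\le2$, then $u\le e^{3d}P_du$. If $\theta>2$, then $u\le e^{3d}\big(P_du+2\bar I^{1/\theta}\big)$.*

*Proof.* In $\Omega$, the function $\psi=u^{\theta/2}=fe^{-\theta U/2}$ satisfies
$$\Delta\psi=\Big(\frac{\theta^2}4|\nabla U|^2-\frac\theta2\Delta U-\lambda\Big)\psi\ge-\frac{3\theta}2\psi.$$
Extension by zero only adds a nonnegative boundary measure to $\Delta\psi$. So (1) gives $\psi\le e^{3\theta d/2}P_d\psi$. For $\theta\le2$, raise this to the power $2/\theta$ and apply Jensen's inequality.

Let $\theta>2$. The function $\nu=u^\theta=f^2e^{-\theta U}$ has compact support and belongs to $W^{2,\infty}(\mathbb R^d)$. For $\delta>0$, set
$$v=\frac1\theta\log(\nu+\delta),\qquad X=\frac{\nu w}{\nu+\delta}.$$
The field $X$ is Lipschitz, $|X|^2\le I/(4\delta)$, and $\nabla v=X-\frac\nu{\nu+\delta}\nabla U$. Therefore
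$$\Delta v=\operatorname{div}X-\frac{\nu\,\Delta U}{\nu+\delta}+\frac{\theta\delta\nu}{(\nu+\delta)^2}\big(|\nabla U|^2-w\cdot\nabla U\big)\ge\operatorname{div}X-1-\frac{\theta I}{4\delta}.$$
Moving the derivative onto the heat kernel gives $|P_s\operatorname{div}X|^2\le\frac d{2s}P_s|X|^2$. We insert these bounds into $v-P_dv=-\int_0^dP_s\Delta v\,ds$. Using $\int_0^dP_sI\,ds\le2d\bar I$ and Jensen's inequality for the probability measure $ds/(2\sqrt{sd})$, we obtain
$$v-P_dv\le d+\frac{\theta d\,\bar I}{2\delta}+d\Big(\frac{\bar I}{2\delta}\Big)^{1/2}.$$
This holds for every $\delta>0$. Given $x$, choose $\delta=\theta\bar I(x)$, so that the right side is at most $3d$ at $x$. Since $u\le e^v\le u+\delta^{1/\theta}$, Jensen's inequality gives $u(x)\le e^{3d}(P_du(x)+\delta^{1/\theta})$. Finally, $\theta^{1/\theta}\le2$. ∎

*Proof of Proposition 3.3.* By (6), it suffices to show that
$$\int u^\theta\le\theta_-^{-d}(Ck)^{p(\theta)}\int I. \tag{9}$$
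Put $A=e^{3d}(2R)^{d/2}\le(Ck)^{d/2}$.

*Case $\theta\ge1$.* Let $\mathcal G=\{u\le2e^{3d}P_du\}$ and $\Psi=(\varphi*I)^{1-1/\theta}$. By (7) and Lemma 3.4, $u^{\theta-1}\le(2AR)^{\theta-1}\Psi$ on $\mathcal G$. The function $\log\Psi$ is $(\theta-1)R^{-1/2}$-Lipschitz and $\int|z|\varphi=d\sqrt R$, so Jensen's inequality gives $\Psi\le e^{(\theta-1)d}\varphi*\Psi$. Using the symmetry of $\varphi$ and then Lemma 3.4 again,
$$\int_{\mathcal G}u^\theta\le(2e^dAR)^{\theta-1}\int(\varphi*u)\,\Psi\le R\,(2e^dAR)^{\theta-1}\int I.$$
By Lemma 3.5, the complement of $\mathcal G$ is empty if $\theta\le2$. If $\theta>2$, then $u\le4e^{3d}\bar I^{1/\theta}$ on the complement, which thus contributes at most $(4e^{3d})^{2(\theta-1)}\int I$. As $p(\theta)=1+(\theta-1)(d/2+1)$, this proves (9).

*Case $\theta<1$.* Applying (5) to $g=\sqrt{u\,\varphi(\cdot-x)}$ for each $x$ gives
$$\frac1k\,\varphi*u\le\frac12\,\varphi*(|w|^2u)+\frac1{2R}\,\varphi*u.$$
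Hence $\varphi*u\le k\,\varphi*(Iu^{1-\theta})$. By Lemma 3.5 and (7), $u(y)\le Ae^{|x-y|/\sqrt R}(\varphi*u)(x)$ for all $x,y$. It follows that
$$(\varphi*u)^\theta\le kA^{1-\theta}\,\tilde\varphi*I,\qquad\text{where }\tilde\varphi(z)=\varphi(z)e^{(1-\theta)|z|/\sqrt R}.$$
The left side is at least $\varphi*(u^\theta)$ by concavity, and $\int\tilde\varphi=\theta^{-d}$. Integrating proves (9). ∎

### 3.2 Functional Inequalities

*Proof of Theorem 3.1.* We again take $a=\Lambda=1$. Let $k\ge1$ satisfy $\lambda_1\ge1/k$, and let $\sigma=\theta\,\theta_-^{d+1}(Ck)^{-p(\theta)}$ be the bound in Proposition 3.3.

*Integrability.* Let $h$ be the density of $\mu^1$ and $\bar x$ its mean. The Poincaré inequality gives $\int|y-\bar x|\,d\mu^1\le\sqrt{dk}$, so $\int e^{|y-\bar x|/\sqrt k}d\mu^1\le3e^{\sqrt d}$ by Lemma 2.4. Since $\Delta h\ge-h$, (1) and (2) yield
$$h(x)\le(C/d)^{d/2}e^{-|x-\bar x|/\sqrt k},\qquad\int h^q\le(C/d)^{qd/2}\Big(\frac{2\pi e\,dk}{q^2}\Big)^{d/2}\quad\text{for all }q>0. \tag{10}$$
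In particular, every $\mu^\theta$ is well defined.

*Poincaré inequality.* Of any two disjoint open sets, one has $\lambda_1(\Omega)\ge1/k$ by Lemma 2.3(1), and hence $\lambda_\theta(\Omega)\ge\sigma$. The converse part of that lemma gives $\lambda_\theta\ge\sigma$. With $k=\kappa_1$, this is (3).

*Log-Sobolev inequality.* Take $k=\chi_1$. We first compare the two measures of an open set $\Omega$. Let $q=\frac12$ if $\theta\ge1$ and $q=2$ otherwise. Define $s$ by $s\theta+(1-s)q=1$, so that $1/(2\theta_+)\le s\le1$. Hölder's inequality and (10) give
$$\mu^1(\Omega)\le\mu^\theta(\Omega)^s\Big(\int h^\theta\Big)^s\Big(\int h^q\Big)^{1-s}\le\Big(\frac{Ck}{\theta_-^2}\Big)^{d/2}\mu^\theta(\Omega)^{1/(2\theta_+)}. \tag{11}$$
Suppose that $0<\mu^\theta(\Omega)\le\frac12$. With $C\ge1$ as in (11), set
$$m=\log\frac1{\mu^\theta(\Omega)},\qquad m_0=8\theta_++2\theta_+d\log\frac{Ck}{\theta_-^2}.$$

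If $m\le m_0$, Lemma 2.3(2) gives $\lambda_\theta(\Omega)\ge\sigma/2\ge\sigma m/(2m_0)$.

If $m>m_0$, then (11) and Lemma 2.3(2) give $\lambda_1(\Omega)\ge\Lambda'/k$, where $\Lambda'=m/(8\theta_+)\ge1$. Assumption 2.1 also holds with $\Lambda'$ in place of $1$. So Proposition 3.3 gives $\lambda_\theta(\Omega)\ge\Lambda'\sigma\ge\sigma m/m_0$.

By Lemma 2.3(3), $\rho_\theta\ge c\sigma/m_0$. Since $m_0\le C\theta_+\theta_-^{-1}d\log(2k)$ and $\theta_+\le2^{p(\theta)}$, this is (4). ∎

### 3.3 Consequences for Optimization

For $\theta\ge1$ we have $p(\theta)=\theta(d+2)/2-d/2$, so (4) takes the form of an Arrhenius law.

**Corollary 3.6.** *Let $U$ satisfy Assumption 2.1, and suppose that $\rho_{a_0}>0$. Then $\rho_a>0$ for every $a>0$. For $a\ge a_0$,*
$$\rho_a\ge\frac{a\Lambda\,(C\chi_{a_0})^{d/2}}{d\log(2\chi_{a_0})}\,e^{-aD},\qquad\text{where}\quad D=\frac{d+2}{2a_0}\log(C\chi_{a_0}). \tag{12}$$

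The potentials of Cortild et al. (2025) are $L$-smooth with Lipschitz Hessian, so their log-Sobolev hypothesis is equivalent to its single instance $a=a_0$. Their high-resolution dynamics has invariant law $\mu^a\otimes\mathcal N(0,b^{-1}\mathrm{Id})$, whose log-Sobolev coefficient is $\min(\rho_a,b)$. Inequality (12) therefore expresses their convergence guarantees, at every accuracy, in terms of $\rho_{a_0}$. The same substitution applies to the bounds of Naldi et al. (2026).

One spectral gap also controls all energy barriers.

**Corollary 3.7.** *Let $U$ satisfy Assumption 2.1, and suppose that $\lambda_a>0$. Any two points $x,y$ are joined by a path in $\{U<T\}$, provided that*
$$T>\max\{U(x),U(y)\}+\frac{d+2}{2a}\log(C\kappa_a).$$

*Proof.* Suppose that $x$ and $y$ lie in different components of $\{U<T\}$. These are bounded, by (10). Let $D'=T-\max\{U(x),U(y)\}$ and let $\varepsilon>0$ be small. Testing with $\min\{1,(T-U)/\varepsilon\}$ shows that both components have Dirichlet eigenvalue $O(e^{-\theta a(D'-2\varepsilon)})$ at inverse temperature $\theta a$, as $\theta\to\infty$. By Lemma 2.3(1), the same bound holds for $\lambda_{\theta a}$. Comparison with (3) gives $aD'\le\frac{d+2}2\log(C\kappa_a)$, a contradiction. ∎

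## 4 Optimality

### 4.1 The Exponent

A narrow well can be surrounded by a wide plateau of comparable mass. If the plateau has radius $\ell$, its height is $d\log\ell$. We place two wells on such a plateau and separate them by a wall of additional height $2\log\ell$. The wall is folded so that its area is almost $\ell^d$, and at $a=1$ it is then crossed in time about $\ell^2$. Cooling makes the full height $(d+2)\log\ell$ count. The details are in Appendix A.2.

**Theorem 4.1.** *For every $d\ge2$ there are smooth potentials $U_n$, with $\sup_{n,x}\|\nabla^2U_n(x)\|<\infty$, such that for every $\theta\ge1$,*
$$\rho_1\ge c_d\,n^{-5}4^{-n}\qquad\text{and}\qquad\lambda_\theta\le C_{d,\theta}\,4^{-np(\theta)}.$$
*Thus, for a fixed common $\Lambda$, one has $\chi_1\to\infty$ and $\kappa_\theta\ge\chi_1^{\,p(\theta)-o(1)}$. For $\theta\ge1$, the exponent $p(\theta)$ cannot be lowered in (3) or (4), even if the constants may depend on $d$ and $\theta$.*

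**Remark 4.2.** In these examples, every path between the two wells climbs by at least $(d+2)\log2^n-O(1)$. So the factor $(d+2)/2$ in Corollary 3.7 is optimal as well.

### 4.2 The Laplacian Bound

Without Assumption 2.1, semicontinuity is the only constraint on the set of temperatures at which the inequalities hold. Recall that an $F_\sigma$ set is a countable union of closed sets.

**Theorem 4.3.** *Let $d\ge2$, and let $S\subset(0,\infty)$ be an $F_\sigma$ set. There is a potential $U\in C^\infty(\mathbb R^d)$, with $U(x)\ge|x|^2/2-1$, such that*
$$\rho_a>0\ \text{ for all }a\in S\qquad\text{and}\qquad\lambda_a=0\ \text{ for all }a\notin S.$$
*Conversely, if all Gibbs measures of a potential exist, then $\{a:\rho_a>0\}$ and $\{a:\lambda_a>0\}$ are $F_\sigma$ sets.*

The construction, given in Appendix A.3, uses small traps with two exits. A high wall is crossed quickly at high temperature, and a thin low slit drains the trap quickly at low temperature. Each trap is therefore effective only on a prescribed interval of temperatures.

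## 5 Conclusions

For potentials whose Laplacian is bounded above, the validity of a Poincaré or log-Sobolev inequality does not depend on the temperature. Cooling by a factor $\theta$ costs the power $\theta+(\theta-1)d/2$ of the condition number in the worst case, for $d\ge2$. Sampling-based global optimization can therefore be analyzed from a single functional inequality. The resulting bounds are exponential in $a$, as they must be for potentials with several wells. Infinite differentiability and quadratic confinement cannot replace the Laplacian bound.

### 5.1 Open Questions

1. We have not shown that $p(\theta)$ is optimal for $\theta<1$, or for $d=1$.
2. We do not know whether the factor $d\log(2\chi_a)$ in (4) can be removed.
3. The potentials of Theorem 4.3 have unbounded Laplacian. It remains to find how fast $\Delta U$ may grow at infinity before each inequality can depend on the temperature.

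## A Deferred Proofs

Following Bobkov and Götze (1999), we handle entropy through a norm. For a probability measure $\mu$, let
$$\|g\|_*^2=\sup\Big\{\int g^2h\,d\mu\ :\ h\ge0,\ \int e^hd\mu\le2\Big\}.$$
Its square is subadditive on functions whose pairwise products vanish. The choices $h=\log(1+g^2/\int g^2d\mu)$ and $h=\log2$, together with the entropy inequality, give
$$\max\Big\{\operatorname{Ent}_\mu(g^2),\ \frac12\int g^2d\mu\Big\}\le\|g\|_*^2\le\operatorname{Ent}_\mu(g^2)+\int g^2d\mu. \tag{13}$$
Rothaus' lemma (Bakry et al., 2014, Lemma 5.1.4) states that $\operatorname{Ent}_\mu((g+m)^2)\le\operatorname{Ent}_\mu(g^2)+2\int g^2d\mu$ for all $m\in\mathbb R$. Hence
$$\operatorname{Ent}_\mu(f^2)\le5\|f-m\|_*^2\qquad\text{for all }m\in\mathbb R. \tag{14}$$

If the density of $\mu$ lies in $[e^{-M},e^M]$ on the support of $g$, with $M\ge1$, then
$$\|g\|_*^2\le C_d\Big(M\int g^2d\mu+\int|\nabla g|^2d\mu\Big). \tag{15}$$
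Indeed, let $\int g^2d\mu=1$. Jensen's inequality gives $\operatorname{Ent}_\mu(g^2)\le d\log\int|g|^{2+2/d}d\mu$. By the embedding $H^1\subset L^{2+2/d}$, this is at most $C_d\big(M+\log(1+\int|\nabla g|^2d\mu)\big)$.

### A.1 Proof of Lemma 2.3

Write $\mu=\mu^a$.

1\. Two functions with disjoint supports have a nonzero linear combination of mean zero. Its Rayleigh quotient is at most the larger of theirs, which proves the direct implication.

Conversely, let $f$ be bounded and Lipschitz. The sets $\{m:\lambda_a(\{f>m\})\ge\sigma\}$ and $\{m:\lambda_a(\{f<m\})\ge\sigma\}$ are nonempty intervals that cover $\mathbb R$. They are closed, because test functions have compact support. So they share a point $m$. Adding the inequalities for $(f-m)_+$ and $(m-f)_+$ gives $\sigma\operatorname{Var}_\mu(f)\le\int|\nabla f|^2d\mu$.

2\. Let $f$ vanish outside $\Omega$. Cauchy–Schwarz gives $\operatorname{Var}_\mu(f)\ge(1-\mu(\Omega))\int f^2d\mu$, and Jensen's inequality gives $\operatorname{Ent}_\mu(f^2)\ge\log(1/\mu(\Omega))\int f^2d\mu$.

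3\. Let $m$ be a median of $f$. Let $g$ be $(f-m)_+$ or $(m-f)_+$, normalized, if it is nonzero, so that $\int g^2d\mu=1$. Set $m_j=\mu(g>2^j)\le\min(4^{-j},\frac12)$ and $g_j=\min\{(g-2^j)_+,2^j\}$. For $j\ge-1$, the hypothesis on $\{g>2^j\}$ gives
$$\int|\nabla g_j|^2d\mu\ge\sigma\max(j\log4,\log2)\,4^jm_{j+1}\ge\frac{\sigma\log 4}4\,(j+2)\,4^jm_{j+1}.$$
Therefore
$$\operatorname{Ent}_\mu(g^2)\le\log4\sum_{j\ge-1}(j+2)\,4^{j+2}m_{j+1}\le\frac{64}\sigma\int|\nabla g|^2d\mu.$$
The hypothesis on $\{g>0\}$ also gives $\int g^2d\mu\le\frac2\sigma\int|\nabla g|^2d\mu$. We conclude by (13), subadditivity and (14). ∎

### A.2 Proof of Theorem 4.1

Implicit constants depend only on $d$, and in the last step also on $\theta$. Fix a smooth even function $\zeta\colon\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$. For large $n$, let $\ell=2^n$, $z=4\ell e_1$ and $x'=(x_2,\dots,x_d)$. Set
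$$q(x)=(1+|x|^2)^{-d/2},\qquad\tau(x)=\frac{x_1}\ell-\sin\frac{x_2}n,\qquad W(x)=2\log(\ell)\,\zeta(8\tau(x))\,\zeta\Big(\frac{|x'|}{n\ell}\Big),$$
and define $U=U_n$ by
$$e^{-U(x)}=e^{-|x|^2/(2\ell^2)}\big(\ell^{-d}+q(x-z)+q(x+z)\big)e^{-W(x)}.$$
This potential is smooth and even. Since $|\nabla q|+\|\nabla^2q\|\lesssim q$ and $\|\nabla^2W\|\lesssim1/n$, its Hessian is bounded uniformly in $n$.

Let $\gamma$ denote $\mathcal N(0,\ell^2\mathrm{Id})$ and its density. On $B(\pm z,\ell)$ we have $W=0$ and $e^{-U}\asymp q(\cdot\mp z)\gtrsim\gamma$. Elsewhere $e^{-U}\asymp e^{-W}\gamma$. In particular, $\int e^{-U}\asymp n$. Fix a bounded Lipschitz $f$, and put $E=\int|\nabla f|^2e^{-U}$. Then
$$\int_{\{W=0\}}|\nabla f|^2d\gamma\lesssim E,\qquad\int|\nabla f|^2d\gamma\lesssim\ell^2E. \tag{16}$$
We use repeatedly that, on a probability space, $\mathbb E[g^2]\lesssim\operatorname{Var}(g)+\mathbb E[g^2\mathbf 1_A]$ if the probability of $A$ is bounded below.

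*Step 1: the two sides of the wall.* A Gaussian of covariance $\ell^2\mathrm{Id}$ conditioned on a convex set has spectral gap at least $\ell^{-2}$. Let $m_\pm$ be the mean of $f$ under $\gamma$ conditioned on $\{\pm x_1>2\ell\}$. Since $W=0$ on these half-spaces,
$$\int_{\{\pm x_1>2\ell\}}(f-m_\pm)^2d\gamma\lesssim\ell^2E.$$
Let $D_\pm=\{\pm\tau>\frac14\}\cup\{|x'|>2n\ell\}$, where $W$ also vanishes. For fixed $x'$, the section of $D_\pm$ is an interval containing $\{\pm x_1>2\ell\}$. The one-dimensional Gaussian Poincaré inequality on these sections gives
$$\int_{D_\pm}(f-m_\pm)^2d\gamma\lesssim\ell^2E. \tag{17}$$

*Step 2: crossing the wall.* Cut each line parallel to $e_2$ into the segments $2\pi nj\le x_2<2\pi n(j+1)$, $j\in\mathbb Z$. Let $Q$ be the union of the segments that meet $\{|x'|\le2n\ell\}$. On each of them, $\gamma$ is constant up to a bounded factor. Let $\bar f$ be the function that equals, on each segment, the average of $f$ over it. The Poincaré inequality on a segment and (16) give
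$$\int_Q(f-\bar f)^2d\gamma\lesssim n^2\ell^2E. \tag{18}$$
On a segment with $|x_1|\le\ell/2$, each of $D_+$ and $D_-$ occupies a fraction bounded below. So $(m_+-m_-)^2$ is at most a constant times the average over that segment of
$$(f-\bar f)^2+(f-m_+)^2\mathbf 1_{D_+}+(f-m_-)^2\mathbf 1_{D_-}.$$
As $\gamma(Q\cap\{|x_1|\le\ell/2\})\gtrsim1$, we get $(m_+-m_-)^2\lesssim n^2\ell^2E$. The set $D_+\cup D_-$ occupies a fraction bounded below of every segment, and it contains the complement of $Q$. Hence (17) and (18) give, for $g=f-m_+$,
$$\int g^2d\gamma\lesssim n^2\ell^2E. \tag{19}$$

*Step 3: the wells.* For $0\le j\le n$, let $\langle\cdot\rangle_j$ denote the average over $B(z,2^j)$. On $B(z,\ell)$, the weight $e^{-U}$ is comparable to the sum of the uniform probability densities of these balls. In particular, $\langle|\nabla g|^2\rangle_j\lesssim E$. By the Poincaré inequality on balls, $\langle(g-\langle g\rangle_j)^2\rangle_j\lesssim4^jE$, and $|\langle g\rangle_j-\langle g\rangle_{j-1}|\lesssim2^j\sqrt E$ for $j\ge1$.

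Summing the increments and using (19), we find $\langle g^2\rangle_j\lesssim\langle g^2\rangle_n+\ell^2E\lesssim n^2\ell^2E$. We sum over $j$ and argue in the same way at $-z$. With (19), this yields
$$\int g^2d\mu^1\lesssim n^3\ell^2\int|\nabla f|^2d\mu^1. \tag{20}$$

*Step 4: entropy.* Write $g=g_1+g_2$, where $g_1=\zeta(|x|/(3n\ell))\,g$. Inequality (15) applies to $g_1$ with $M\lesssim n^2$.

On the support $\Sigma$ of $g_2$ we have $\mu^1\asymp\gamma/n$. If $h\ge0$ and $\int e^hd\mu^1\le2$, then $\int e^{h\mathbf 1_\Sigma}d\gamma\lesssim n$. The entropy inequality and the Gaussian log-Sobolev inequality thus give
$$\|g_2\|_*^2\lesssim\ell^2\int|\nabla g_2|^2d\mu^1+\log n\int g_2^2\,d\mu^1.$$
The cutoff has gradient $O(1/\ell)$. Adding the two estimates and using (20), we obtain $\|g\|_*^2\lesssim n^5\ell^2\int|\nabla f|^2d\mu^1$. By (14), $\rho_1\gtrsim n^{-5}\ell^{-2}$.

*Step 5: low temperature.* Now take $f=\max\{-1,\min\{1,8\tau\}\}$. This function is odd, so it has mean zero under $\mu^\theta$. It equals $1$ on $B(z,1)$, so $\int f^2e^{-\theta U}\gtrsim1$. Its gradient is bounded and supported in $\{|\tau|\le\frac18\}$, where $W=2\log\ell$ unless $|x'|>n\ell$. Therefore
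$$\lambda_\theta\lesssim\int|\nabla f|^2e^{-\theta U}\lesssim\ell^{d-\theta d}\big(\ell^{-2\theta}+e^{-n^2/4}\big)\lesssim\ell^{-2p(\theta)}.$$

Finally, $U(\pm z)=O(1)$, while $U\ge(d+2)\log\ell-O(1)$ on the separating surface $\{\tau=0\}$. This justifies Remark 4.2. ∎

### A.3 Proof of Theorem 4.3

We start with a single trap. Let $\xi$ be the piecewise linear function through $(0,1)$, $(1,1)$, $(2,2)$, $(3,2)$ and $(4,0)$, extended by zero on $[4,\infty)$. For $t>0$ and $0<\delta<\frac12$, set
$$W_{t,\delta}(x)=t\min\{\xi(|x|),\,|x_2|/\delta\}.$$

**Lemma A.1.** *If $at\ge1$, the Dirichlet eigenvalue of $B(0,4)$ for the potential $W_{t,\delta}$ satisfies*
$$\max\Big\{e^{-at},\ \min\Big(1,\frac{\delta e^{at}}{at}\Big)\Big\}\lesssim\lambda_a(B(0,4))\lesssim e^{-at}+\delta e^{at},$$
*with constants depending only on $d$.*

*Proof.* Let $\omega=e^{-aW_{t,\delta}}$. A fixed radial cutoff that equals $1$ on $B(0,2)$ and vanishes outside $B(0,3)$ has energy $\lesssim e^{-2at}+\delta$ and squared norm $\gtrsim e^{-at}$. This proves the upper bound.

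Let $g$ be supported in $B(0,4)$, and put $E=\int|\nabla g|^2\omega$. If $\omega$ is nondecreasing along a segment from $x$ to $y$ of length at most $4$, then
$$(g(x)-g(y))^2\omega(x)\le4\int_{[x,y]}|\nabla g|^2\omega. \tag{21}$$
Let $D=\{|x|\ge3\}\cup\{|x_2|\le\delta\}$. Starting from a point of $D$, the weight $\omega$ is nondecreasing as $|x_1|$ increases. Taking $y\in\partial B(0,4)$ in (21) and integrating gives $\int_Dg^2\omega\lesssim E$.

We bound the integral over $D^c$ in two ways. First, $\omega\le e^{-at}$ on $D^c$, while $\omega\ge e^{-2at}$ everywhere. The unweighted Dirichlet Poincaré inequality thus gives $\int_{D^c}g^2\omega\lesssim e^{at}E$.

Second, starting from $x\in D^c$, the weight is nondecreasing as $x_2$ moves to $0$. Apply (21) along this segment, and average over the endpoints $y$ with $|y_2|\le\delta/(at)$. These lie in $D$ and satisfy $\omega(y)\ge1/e$. Integrating in $x$ gives
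$$\int_{D^c}g^2\omega\lesssim E+\frac{at\,e^{-at}}\delta\int_Dg^2\omega\lesssim\Big(1+\frac{at\,e^{-at}}\delta\Big)E.\qquad∎$$

Given $0<\alpha<\beta$, choose $\delta=e^{-(\alpha+\beta)t}$ and shrink the trap by the factor $r=e^{-\alpha t/2}$. For large $t$, the eigenvalue $\Gamma(a)$ of $B(0,4r)$ for the potential $W_{t,\delta}(\cdot/r)$ satisfies
$$\max\Big\{e^{(\alpha-a)t},\ \min\Big(e^{\alpha t},\frac{e^{(a-\beta)t}}{at}\Big)\Big\}\lesssim\Gamma(a)\lesssim e^{(\alpha-a)t}+e^{(a-\beta)t}. \tag{22}$$
As $t\to\infty$, it is exponentially small for $a\in(\alpha,\beta)$ and exponentially large for $a\notin[\alpha,\beta]$, locally uniformly in $a$.

*Construction.* Write $(0,\infty)\setminus S=\bigcap_kG_k$, with $G_k\subset(0,\infty)$ open and decreasing. For each $k$, choose countably many nested intervals
$$J\subset(\alpha,\beta)\subset[\alpha,\beta]\subset J'\subset G_k,$$
with $J$ compact and $J'$ open, such that the intervals $J$ cover $G_k$ and each point lies in finitely many $J'$. A locally finite cover of $G_k$ provides such a family. Enumerate all these intervals, over all $k$, by $n\ge1$. Then every $a\notin S$ lies in infinitely many $J_n$, and every $a\in S$ lies in only finitely many $J_n'$.

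By (22), we can choose $t_n$ so large that $r_n\le1/(20n)$ and
$$\Gamma_n\le1/n\ \text{ on }J_n,\qquad\Gamma_n\ge n^2+t_n\ \text{ on }[1/n,n]\setminus J_n'. \tag{23}$$
Let $B_n=B(ne_1,4r_n)$ and
$$U_0(x)=\frac{|x|^2}2+\sum_nW_{t_n,\delta_n}\Big(\frac{x-ne_1}{r_n}\Big).$$
The concentric doubles $2B_n$ are disjoint, and $|x|^2/2$ oscillates by at most $2$ on each. Since $U_0$ is continuous, there is a smooth $U$ with $|U-U_0|\le1$. Bounded perturbations preserve the positivity of $\lambda_a$ and of $\rho_a$ (Holley and Stroock, 1987), so it suffices to study $U_0$. From now on, implicit constants may depend on $a$ and $U_0$, but not on $n$.

*Case $a\notin S$.* Infinitely many of the disjoint balls $B_n$ satisfy $\lambda_a(B_n)\lesssim1/n$. By Lemma 2.3(1), $\lambda_a=0$.

*Case $a\in S$.* By (23), $\lambda_a(B_n)\gtrsim n^2+t_n$ for all but finitely many $n$. We delete the exceptional traps, which is a bounded perturbation, and call the resulting Gibbs measure $\mu$. Let $\gamma=\mathcal N(0,a^{-1}\mathrm{Id})$. Then $\mu\lesssim\gamma$ everywhere, and $\mu\asymp\gamma$ outside the remaining balls. On $B_n$, inequality (15) holds with $M\lesssim n^2+t_n$. Consequently,
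$$\|g\|_*^2\lesssim\int|\nabla g|^2d\mu\qquad\text{for all }g\in H^1_0(B_n). \tag{24}$$

Let $f\in C_c^\infty(\mathbb R^d)$ and $E=\int|\nabla f|^2d\mu$. Sobolev extension from an annulus gives a function $\tilde f\in H^1$, equal to $f$ outside the balls, such that
$$\int_{B_n}|\nabla\tilde f|^2dx\le C_d\int_{2B_n\setminus B_n}|\nabla f|^2dx.$$
By scaling, the constant does not depend on $r_n$. Hence $\int|\nabla\tilde f|^2d\gamma\lesssim E$, and the functions $g_n=(f-\tilde f)\mathbf 1_{B_n}\in H^1_0(B_n)$ satisfy $\sum_n\int|\nabla g_n|^2d\mu\lesssim E$. By (24) and subadditivity, $\|f-\tilde f\|_*^2\lesssim E$.

Let $m=\int\tilde f\,d\gamma$. The bound $\mu\lesssim\gamma$ implies $\operatorname{Ent}_\mu\lesssim\operatorname{Ent}_\gamma$. So (13) and the Gaussian log-Sobolev and Poincaré inequalities give $\|\tilde f-m\|_*^2\lesssim E$. By the triangle inequality and (14), $\operatorname{Ent}_\mu(f^2)\lesssim E$. This extends to bounded Lipschitz $f$ by approximation, so $\rho_a>0$.

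*The converse.* If all Gibbs measures exist, then $a\mapsto\mu^a$ is continuous in total variation, by dominated convergence. Thus $\lambda_a$ and $\rho_a$ are infima of continuous functions of $a$, and are upper semicontinuous. The set where either is positive is the union over $k\in\mathbb N$ of the closed sets where it is at least $1/k$. ∎
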